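\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemsetting}{Problem Setting}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\feps}{\epsilon_{\mathrm f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\PPA}{\mathsf{PPA}}
\newcommand{\PPP}{\mathsf{PPP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\SumPLS}{\mathsf{SumPLS}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\tr}{tr}

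\title{The Complexity of Escaping Saddle Points\\ with Inexact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that tolerate errors in function values, or ignore the values altogether, attain the same iteration bounds as methods that evaluate the objective exactly. This suggests that function values are dispensable when derivatives are exact. We determine how their loss changes the computational complexity of local minimization.

We study the computation of an $\eps$-second-order stationary point from exact derivatives and function values with error rate $\feps$. If $\feps=O(\eps^{3/2})$, the problem is $\PLS$-complete, as it is with exact values. If $\feps$ may be as large as $\eps^{3/2-\alpha}$ for a fixed $\alpha>0$, the problem is complete, already in three variables, for a class $\SumPLS$ of local search problems with access to exponentially long sums.

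This class contains $\PLS$, $\PPA$, $\PPP$, and the Ramsey search problem. Thus one problem of smooth minimization is hard for all the classical classes of total search problems at once.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x)
\]
for a smooth nonconvex function $f$. Its derivatives are available exactly, but its values are available only through an approximation $\overline f$ with error rate $\feps$. This is the setting of Hamaguchi, Marumo, and Takeda~\cite{HMT}. Since a minimization method should not stop at a strict saddle point, we seek an $\eps$-second-order stationary point~\cite{NP}, that is, a point with
\begin{equation}\label{eq:sosp}
\norm{\nabla f(x)}\le\eps,\qquad \nabla^2f(x)\succeq-\sqrt\eps\,I .
\end{equation}

With exact values, the progress of a step can be verified by comparing two numbers. This places the problem in the class $\PLS$ of polynomial local search, and it is complete for that class~\cite{K24}.

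With inexact values, the comparison eventually carries no information. The method of~\cite{HMT} then switches to a rule inspired by Objective-Function-Free Optimization (OFFO) and keeps the optimal first-order iteration bound. OFFO methods with second-order guarantees are also known~\cite{GT,GJT}. These bounds are exponential in the number of requested digits, however, so they do not tell us whether the problem itself has become harder. This leaves two questions: what is the price of losing the function values, and at which error rate must it be paid?

We answer both questions in Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}.
\begin{itemize}
\item The problem remains $\PLS$-complete as long as $\feps/\eps^{3/2}$ is polynomial in the input length.
\item For every fixed $\alpha>0$, allowing errors up to $\eps^{3/2-\alpha}$ makes it complete for a class that we call $\SumPLS$, already for $n=3$. Withholding the values entirely makes it no harder.
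\item $\SumPLS$ contains $\PLS$, $\PPA$, and $\PPP$. Hence local search problems, Nash equilibria, parity arguments, and collision finding all reduce to escaping the saddle points of one function of three variables.
\end{itemize}

The main idea is that an objective can contain a sum too long to evaluate, even though its derivatives are easy to compute. We let a point encode several claims about the values of such sums, and we let the objective charge each claim its squared error. A descent step never needs to know this charge. It only needs to know that the charge stays constant when a claim is extended by one term, and drops when a visibly false claim is erased. Descent on the resulting function simulates local search with a counting oracle. Conversely, a counting oracle recovers function values by numerical integration.

\subsection{Comparison With Related Work}

\begin{table}[t]
\centering
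\caption{Complexity of stationary points when derivatives are exact and the tolerance is written in binary. The last column gives the class for which the problem is complete.}
\label{tab:related}
\begin{tabular}{lllll}
\toprule
Reference & Values of $f$ & Stationarity & Domain & Class\\
\midrule
\cite{FGHS} & exact & first order & $[0,1]^2$ & $\PPAD\cap\PLS$\\
\cite{HZ} & exact & first order & $\R^2$ & $\PLS$\\
\cite{K24} & exact & second order & $\R^n$ & $\PLS$\\
\cite{True} & none & first order & $[0,1]^2$ & $\PPAD$\\
Theorem~\ref{thm:main} & inexact or none & second order & $\R^3$ & $\SumPLS$\\
\bottomrule
\end{tabular}
\end{table}

The first three results in Table~\ref{tab:related} assume that the objective can be evaluated. So does the work of Kontogiannis, Panageas, and Pollatos~\cite{K26}, who prove $\PLS$-hardness of second-order stationarity on the unit square. Chewi, Bubeck, and Salim~\cite{CBS} showed that function values affect the query complexity of first-order stationarity on the real line.

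The closest earlier result that we know is~\cite[Corollary~1]{True}. It states that first-order stationarity on the square is $\PPAD$-complete when only a gradient circuit is supplied. It therefore already shows that removing the objective can change the complexity class. That problem cannot be harder than $\PPAD$, because Brouwer's theorem solves it for any continuous vector field, gradient or not. Second-order stationary points exist only because the field has a potential. Their complexity thus measures the strength of an objective that cannot be evaluated, and we show that it reaches $\PPA$ and $\PPP$ as well as $\PLS$. Our proofs do not use~\cite{True}.

Several ingredients are borrowed. Our definition of $\SumPLS$ follows a pattern from bounded arithmetic, in which a search may use a powerful oracle but must expose its wrong answers~\cite{BB,Thapen}. Exposing them by bisection is the standard device of refereed games~\cite{FK}, and erasing a claim by retracing its computation goes back to Bennett~\cite{Bennett}. Routing a graph through a three-dimensional grid is standard~\cite{Pap,DGP}. The descent step in our upper bounds is a usual combination of regularized Newton and negative-curvature steps~\cite{NP,RW}.

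\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines the complexity classes and the optimization problem. Section~\ref{sec:reduction} constructs the hard objective. Section~\ref{sec:analysis} analyzes it, proves the matching upper bounds, and states the main theorem. Section~\ref{sec:consequences} derives the consequences for classical search problems, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

Throughout, ``efficiently'' means in time polynomial in the input length, and reductions are polynomial-time many-one reductions. Numerical parameters are written in binary and may be exponentially large.

\subsection{Total Search Problems}

A problem is in $\PLS$~\cite{JPY} if it reduces to the following one: given circuits $\cost\colon\{0,1\}^m\to\Z$ and $\nxt\colon\{0,1\}^m\to\{0,1\}^m$, find $s$ with $\cost(\nxt(s))\ge\cost(s)$.

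Every problem in $\PPA$ reduces to finding a fixed point of an involution of $\{1,\dots,J\}$ with $J$ odd. Every problem in $\PPP$ reduces to finding a collision of a map $\{1,\dots,J\}\to\{1,\dots,J-1\}$. In both cases the map is given by a circuit~\cite{Pap,BCEIP}. The other two classical classes, $\PPAD$ and $\mathsf{PPADS}$, are contained in $\PPP$.

\subsection{Local Search With Sums}

Let $a(u,j)$ be integers with $|a(u,j)|\le B$, indexed by \emph{rows} $u\in\{0,1\}^m$ and by $1\le j\le J$. Their partial sums are
\[
A(u,j)=\sum_{i=1}^j a(u,i).
\]
We regard the pairs $(u,j)$ as the \emph{nodes} of a tree. All pairs $(u,0)$ are identified with the root, and for $j\ge1$ the node $(u,j)$ has depth $j$ and parent $(u,j-1)$.

A \emph{table} is an integer-valued function $T$ on the nodes that vanishes at the root and satisfies $|T|\le BJ$. A \emph{defect} of $T$ is a node $(u,j)$ with $j\ge1$ and
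\[
T(u,j)-T(u,j-1)\ne a(u,j).
\]
The only table without a defect is $A$.

\begin{definition}\label{def:sumpls}
A search problem with efficiently checkable solutions is in $\SumPLS$ if, from each instance, one can efficiently construct $m,J,B$, a circuit for $a$, and oracle circuits $\cost,\nxt,\out$ with the following property. For every table $T$ and every $s\in\{0,1\}^m$ such that
\[
\cost^T(\nxt^T(s))\ge\cost^T(s),
\]
the output $\out^T(s)$ is either a solution of the instance or a defect of $T$.
\end{definition}

The local search may thus ask for the values of exponentially long sums, but its correctness may rely only on the recurrence that defines them. Taking $T=A$ and minimizing the cost shows that a solution exists. The class is closed under reductions and contains $\PLS$.

The next lemma is our tool for finding defects.

\begin{lemma}\label{lem:bisect}
Let $u_1,\dots,u_r$ be rows, let $\beta_1,\dots,\beta_r$ be integers, and let $e$ be an efficiently computable function with $e(0)=0$. If $\sum_i\beta_iT(u_i,J)>e(J)$, then one can efficiently find a defect of $T$ or an index $j$ with
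\[
\sum_i\beta_i\,a(u_i,j)>e(j)-e(j-1).
\]
\end{lemma}
\begin{proof}
The function $E(j)=\sum_i\beta_iT(u_i,j)-e(j)$ satisfies $E(0)=0<E(J)$. Bisection finds $j$ with $E(j-1)\le0<E(j)$. If no $(u_i,j)$ is a defect, then $E(j)>E(j-1)$ is the asserted inequality.
\end{proof}

In particular, a linear relation that holds term by term also holds for the totals $T(u,J)$, or else we can find a defect.

\subsection{Problem Setting}

We normalize the smoothness constants and confine the search to a bounded region by two assumptions.

\begin{assumption}\label{ass:smooth}
The function $f\colon\R^n\to\R$ is twice differentiable, and both $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:outward}
It holds that $|f(0)|\le1$, and $\nabla f(x)^\top x\ge0$ whenever $\norm x\ge1$.
\end{assumption}

By Assumption~\ref{ass:outward}, $f$ has a global minimizer in the unit ball. Hence
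\begin{equation}\label{eq:bounds}
\norm{\nabla f(x)}\le4\quad\text{and}\quad|f(x)|\le13\qquad\text{for }\norm x\le3 .
\end{equation}

\begin{problemsetting}
An instance of \textup{SOSP} consists of rationals $\theta\in(0,1]$ and $\feps\in[0,1)$ and three programs with polynomial time bounds. At a rational point $x$, the programs return the exact rational values $\nabla f(x)$ and $\nabla^2f(x)$, and a rational $\overline f(x)$ with
\begin{equation}\label{eq:error}
|f(x)-\overline f(x)|\le\feps\max(1,|f(x)|).
\end{equation}
The function $f$ is promised to satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:outward}. The task is to find a rational point satisfying~\eqref{eq:sosp} with $\eps=\theta^2$.
\end{problemsetting}

The error model~\eqref{eq:error} is that of~\cite{HMT}, and the representation by programs follows~\cite{HZ}. Every instance produced by our reduction satisfies the promise.

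\section{Proposed Reduction}\label{sec:reduction}

Fix data $a,\cost,\nxt,\out$ as in Definition~\ref{def:sumpls}. We build a function on $\R^3$ in four steps. Their correctness is proved in Section~\ref{sec:analysis}.

\subsection{Descent on Claimed Sums}\label{sec:claims}

The first step replaces the oracle with a short list of possibly false claims.

Let $\Test(s)$ be the oracle procedure that computes $\cost(s)$, $s'=\nxt(s)$, $\cost(s')$, and $\out(s)$, in this order. If $\out(s)$ names a node other than the root, the procedure finally queries that node and its parent. Let $Q\ge1$ be a polynomial bound on its number of queries.

A \emph{claim} is a pair $(\nu,k)$, where $\nu$ is a node of depth $j$ and $k$ is an integer with $|k|\le B(2J-j)$. Its \emph{error} is $k-A(\nu)$. To \emph{move} the claim to an adjacent node $\nu'$ is to replace it with
\[
(\nu',\;k+A(\nu')-A(\nu)).
\]
Up to sign, the correction is a single term of $a$. A move is therefore efficiently computable, and it preserves the error.

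A claim of depth $j$ is \emph{oversized} if $|k|>Bj$. Two claims \emph{conflict} if their nodes are equal or adjacent and their errors differ. Both properties can be tested efficiently without evaluating the errors.

A \emph{configuration} $c$ consists of a string $s\in\{0,1\}^m$ and a list of $Q$ claims. The first applicable rule below defines its successor $c^+$ and its \emph{rank}. Ties are broken by position in the list.

\begin{description}
\item[(R1)] If some claim is oversized, take one of least depth $j$. If $j>0$, move it to its parent. If $j=0$, \emph{reset} it by replacing $k$ with $0$. The rank is $(1,j,0,0)$.

\item[(R2)] If two claims conflict, take a conflicting pair whose depths have the least sum $j$. Move a deepest member of the pair to its parent. The rank is $(2,j,0,0)$.

\item[(R3)] Otherwise, claims at the same node agree. Run $\Test(s)$, answering queries from the claims. Let $\kappa$ be the computed value of $\cost(s)$ if the run gets that far. If it does not, let $\kappa$ be a fixed number larger than all possible costs.
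\begin{itemize}
\item[(a)] Suppose that, after $i<Q$ answered queries, the run asks for a node $\nu$ that carries no claim. Reserve one claim at each previously queried node. Among the unreserved claims, take one whose tree distance $d$ to $\nu$ is least, and move it one step toward $\nu$. The rank is $(3,\kappa,Q-i,d)$.
\item[(b)] Suppose that the run finishes. If it found $\cost(s')<\cost(s)$, replace $s$ with $s'$. Otherwise, call $c$ \emph{terminal}. The rank is $(3,\kappa,0,0)$.
\end{itemize}
\end{description}

We encode the rank as an integer $0\le R(c)<\Lambda$, preserving the lexicographic order. The quantity that will decrease at every transition is
\begin{equation}\label{eq:potential}
R(c)+\Lambda\sum_{(\nu,k)\text{ in }c}\bigl(k-A(\nu)\bigr)^2 .
\end{equation}

\subsection{Incremental Representation}\label{sec:incremental}

The second step expands~\eqref{eq:potential} into a long sum in which only a few terms change at a time.

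\begin{definition}
An \emph{incremental system} consists of a set of states $\mathcal S\subseteq\{0,\dots,N-1\}$ with a known element $\sigma_0$, a subset of terminal states, a successor $\sigma^+\in\mathcal S$ for each nonterminal $\sigma$, and vectors
\[
w(\sigma)=(w_0(\sigma),\dots,w_{M-1}(\sigma))\in\Z^M
\]
with a known bound $w_{\max}$ on the absolute values of their entries. Membership in $\mathcal S$, terminality, successors, and single entries are efficiently computable. For nonterminal $\sigma$, the nonzero entries of $w(\sigma^+)-w(\sigma)$ can be listed efficiently, and their sum is negative.
\end{definition}

Associate with a claim $((u,j),k)$ the vector
\[
y=(k,\,-a(u,1),\dots,-a(u,j),\,0,\dots,0)^\top\in\Z^{J+1}.
\]
Its entries sum to the error, so the entries of $yy^\top$ sum to the squared error.

Suppose that a move changes $y$ into $y'$, and put $S=2J+2$. Define matrices $Y^0,\dots,Y^S$ as follows. Start from $Y^0=yy^\top$ and replace its rows one at a time to reach $Y^{J+1}=y{y'}^\top$. Then replace the columns one at a time to reach $Y^S=y'{y'}^\top$.

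The states of our system are the pairs $(c,0)$, together with the pairs $(c,t)$, $0<t<S$, for which the transition from $c$ is a move. For a move, the successor of $(c,t)$ is $(c,t+1)$, where $(c,S)$ means $(c^+,0)$. For any other transition, the successor of $(c,0)$ is $(c^+,0)$. The state $(c,0)$ is terminal if $c$ is terminal. We obtain $\sigma_0$ by placing all claims at the root with $k=0$.

The vector $w(c,t)$ has one block for each position in the list of claims. This block holds the entries of $S\Lambda\,yy^\top$, or of $S\Lambda\,Y^t$ for the claim being moved. One extra entry holds $SR(c)-t$.

\subsection{Embedding in a Lattice}\label{sec:lattice}

The third step applies to any incremental system with $N\ge2$. We represent states by wires and surround each wire with $M$ nested shells. Crossing a shell adds one entry of $w$ to the objective, so the whole sum is present on the wire although it is never computed.

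Draw the following directed, axis-parallel segments.
\begin{itemize}
\item For each $\sigma\in\mathcal S$, draw a \emph{rail} from $(\sigma,0,0)$ to $(\sigma,N-1,0)$. It is directed from both ends toward the \emph{hub} $(\sigma,\sigma,0)$.
\item For each nonterminal $\sigma$, draw the \emph{link}
\[
(\sigma,\sigma,0)\to(\sigma,\sigma,1)\to(\sigma^+,\sigma,1)\to(\sigma^+,\sigma,0).
\]
Its first segment is the \emph{riser} of $\sigma$.
\end{itemize}
Different links lie in different parallel planes, and $\sigma^+\ne\sigma$. Thus each point of the drawing has exactly one outgoing direction, except for the hubs of terminal states, which have none.

Scale the drawing by $W=10M$, and let $\Gamma\subset\Z^3$ be its set of lattice points. Give the \emph{label} $\sigma$ to the rail of $\sigma$ and to its riser up to height $5M$. Give the label $\sigma^+$ to the rest of its link. For $z\in\Gamma$, let $\tau(z)$ be the number of unit steps that can be taken from $z$ along the drawing without changing the label. It is efficiently computable and smaller than
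\[
K_1=(2N+3)W.
\]

Let $Z=(N+1)W$ and $G=\{-Z,\dots,Z\}^3$. Two points of $G$ are \emph{neighbors} if their distance is $1$. For $z\in G$, let $r(z)$ be the smaller of $M$ and the $\ell_1$-distance from $z$ to $\Gamma$. If $r(z)<M$, let $\lambda(z)$ be the label of an $\ell_1$-nearest point of $\Gamma$, and put
\[
U(z)=\sum_{i=r(z)}^{M-1}w_i(\lambda(z)).
\]
With $K_2=K_1(2Mw_{\max}+1)$ and $z_0$ the hub of $\sigma_0$, define
\begin{equation}\label{eq:p}
p(z)=\begin{cases}
K_1U(z)+\tau(z),& r(z)=0,\\
K_1U(z)+K_2\,r(z),&0<r(z)<M,\\
K_2M+\norm{z-z_0}_1,&r(z)=M.
\end{cases}
\end{equation}
It satisfies $|p|\le P$ with $P=K_2M+6Z$.

\subsection{Smoothing}\label{sec:smoothing}

The last step turns $p$ into a smooth function. For $v\in G$, let $v^+$ be the lexicographically first neighbor with a smaller value of $p$. If there is none, call $v$ a \emph{local minimum} and let $v^+=v$. With $K=2P+4+3Z(Z+3)$, define the \emph{pieces}
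\begin{align*}
q_*(x)&=P+3+\tfrac12\norm x^2,\\
q_v(x)&=p(v)+\tfrac12\norm{x-v^+}^2+K\sum_{i=1}^3\max(0,|x_i-v_i|-2)^4\qquad(v\in G).
\end{align*}
Each piece is $C^3$ and $1$-strongly convex. The minimizer of $q_*$ is $0$, and that of $q_v$ is $v^+$.

Let $h$ be the even function with $h''(t)=\frac{15}{16}\max(0,1-t^2)^2$ and $h(t)=|t|/2$ for $|t|\ge1$. It is $C^3$ and piecewise polynomial with rational coefficients. Define the smooth minimum
\[
\smin(\phi,\psi)=\frac{\phi+\psi}2-\delta\,h\Bigl(\frac{\phi-\psi}{\delta}\Bigr),\qquad\delta=\frac{10^{-6}}K .
\]
We obtain $F\colon\R^3\to\R$ by \emph{folding} the pieces: start with $F=q_*$, and apply $F\leftarrow\smin(F,q_v)$ for all $v\in G$ in lexicographic order. The hard objective will be a rescaling of $F$.

\section{Theoretical Analysis}\label{sec:analysis}

We verify the four steps in order, then prove the upper bounds, and finally combine the results.

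\subsection{Descent of the Potential}

\begin{lemma}\label{lem:rank}
The successor of a nonterminal configuration is a configuration, and every transition other than a reset lowers the rank. From a terminal configuration, one can efficiently compute a solution of the given instance.
\end{lemma}
\begin{proof}
A move changes $k$ by at most $B$, so a move to the parent preserves the bound $|k|\le B(2J-j)$. A move to a child occurs only in (R3), where $|k|\le Bj$. The new absolute value is then at most $B(j+1)\le B(2J-j-1)$. In (R2), the two claims are not both at the root, since they would both have $k=0$. Thus the successor is well defined.

We now compare ranks. An oversized claim remains oversized when moved to its parent, so a move in (R1) lowers the rank. After a move in (R2), the chosen pair still conflicts and has a smaller sum of depths. The rank decreases whether (R1) or (R2) applies next.

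After (R3a), we may assume that (R3) applies again, since the other rules give smaller ranks. The reserved claims are unchanged. Hence the first $i$ queries and answers are the same, and $\kappa$ does not increase. If the moved claim has reached $\nu$, the third component of the rank decreases. Otherwise the run stops at $\nu$ again. The multiset of nodes of the unreserved claims does not depend on which claim is reserved at each node, so $d$ decreases.

After (R3b), the claims are unchanged and suffice to compute $\cost(s')$. Hence $\kappa$ decreases.

Finally, let $c$ be terminal. Its claims extend to a table $T$, and the run in (R3) is the run of $\Test(s)$ with oracle $T$. By Definition~\ref{def:sumpls}, its output $\out^T(s)$ is a solution or a defect. If it were a defect, this node and its parent would carry conflicting claims, and (R3) would not apply.
\end{proof}

\begin{lemma}\label{lem:incremental}
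The construction in Section~\ref{sec:incremental} is an incremental system.
\end{lemma}
\begin{proof}
States have polynomially many bits. Each block entry is $S\Lambda$ times a product of two efficiently computable integers. It remains to examine $w(\sigma^+)-w(\sigma)$.

For a move, $y'-y$ is supported on two known coordinates, and its entries sum to zero. The matrix $Y^{t+1}-Y^t$ vanishes outside one row or column, which is a multiple of $y'-y$. Thus at most two block entries change, and their sum is preserved. The extra entry decreases by $1$ when $t<S-1$. It also decreases when $t=S-1$, since $SR(c^+)\le SR(c)-S$ by Lemma~\ref{lem:rank}.

When $s$ is replaced with $s'$, only the extra entry changes, and it decreases.

In a reset, $y=(k,0,\dots,0)^\top$ with $k\ne0$ becomes zero. One block entry decreases by $S\Lambda k^2\ge S\Lambda$, while the extra entry increases by less than $S\Lambda$.
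\end{proof}

\subsection{Local Minima on the Lattice}

\begin{lemma}\label{lem:lattice}
The function $p$ is well defined. Its values on the boundary of $G$ and its differences between neighbors are efficiently computable. Every local minimum of $p$ is the hub of a terminal state.
\end{lemma}
\begin{proof}
The drawing is a union of edges of the lattice $W\Z^3$, and one can efficiently decide whether a given edge belongs to it. Only boundedly many such edges come within distance $M$ of a point $z$. Thus we can efficiently compute $r(z)$ and, if $r(z)<M$, a nearest point of $\Gamma$.

Let $z,z'$ be equal or neighboring points with $r(z),r(z')<M$. Suppose that they have nearest points $\zeta,\zeta'\in\Gamma$ with different labels. Then $\norm{\zeta-\zeta'}_1<2M$.

Lattice edges without a common endpoint are at distance at least $W$. If $\zeta$ and $\zeta'$ lay on distinct edges with a common endpoint, both would be within distance $2M$ of it. This is impossible because the label is constant there. Hence they lie on one edge, which must be a riser, and they are interior points on opposite sides of the change of label.

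A nearest point interior to a vertical segment has the same height as the point it is nearest to. Therefore $z$ and $z'$ have different heights. They are vertical neighbors, $r(z)=r(z')$, and the two labels are $\sigma$ and $\sigma^+$ for some $\sigma$. In particular $z\ne z'$, so $\lambda$ is well defined.

In this case, $U(z')-U(z)$ is, up to sign, the sum of those entries of $w(\sigma^+)-w(\sigma)$ whose index is at least $r(z)$. The nonzero ones can be listed efficiently. If two neighbors have the same label, their values of $U$ differ by at most one entry of $w$. If exactly one of them has $r=M$, the other has $r=M-1$, and its value of $U$ is a single entry. All other terms in~\eqref{eq:p} are efficiently computable, and $r=M$ on the boundary of $G$. This proves the computability claims.

To locate the local minima, put $V=K_1Mw_{\max}$, so that $K_2=2V+K_1$. We have $p(z)\ge K_2r(z)-V$ everywhere, and
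\[
p(z)<K_2r(z)+V+K_1=K_2(r(z)+1)-V\qquad\text{if }r(z)<M.
\]
Thus every step that lowers $r$ lowers $p$. Such a step exists when $0<r(z)<M$. When $r(z)=M$, a step toward $z_0$ either lowers $r$ or lowers $p$ by $1$.

When $z\in\Gamma$ is not the hub of a terminal state, take one step along the drawing. If the label is unchanged, then $U$ is unchanged and $\tau$ decreases. Otherwise $U$ decreases by at least $1$ and $\tau$ increases by less than $K_1$. In both cases $p$ decreases.
\end{proof}

\subsection{Stationary Points of the Smoothed Function}

We use two properties of the smooth minimum, which are proved in Appendix~\ref{app:smin}. The second says that when the smooth minimum cancels two large gradients, it creates strong negative curvature.

\begin{lemma}\label{lem:smin}
The following statements hold.
\begin{itemize}
\item[(i)] $\min(\phi,\psi-\delta)\le\smin(\phi,\psi)\le\min(\phi,\psi)$, with equality on the right if $|\phi-\psi|\ge\delta$.
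\item[(ii)] Let $\mathcal L\phi=\delta\tr\nabla^2\phi-\norm{\nabla\phi}^2$. For $C^2$ functions $\phi,\psi$, we have $\mathcal L\smin(\phi,\psi)\le\max(\mathcal L\phi,\mathcal L\psi)$ at every point.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:smooth}
There is an absolute integer constant $C_0\ge100$ such that the following statements hold with $L=C_0K^5$.
\begin{itemize}
\item[(i)] $\nabla F$ and $\nabla^2F$ can be computed exactly and efficiently at rational points.
\item[(ii)] $\nabla F$ and $\nabla^2F$ are $L$-Lipschitz, $|F(0)|\le L$, and $|F-q_*|\le L$. Moreover, $F=q_*$ near every $x$ with $\norm x\ge L$.
\item[(iii)] If $\norm{\nabla F(x)}\le1/100$ and $\nabla^2F(x)\succeq-I$, then $x$ is within distance $1/50$ of a local minimum of $p$.
\end{itemize}
\end{proposition}
\begin{proof}
We first show that only a few pieces matter at a given point $x$. Call $q_v$ \emph{far} if $t=\norm{x-v}_\infty-2\ge1$. In that case $|x^\top v^+|\le3Z(Z+3)t$, and so
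\[
q_v(x)-q_*(x)\ge-2P-3-3Z(Z+3)t+Kt\ge1 .
\]
At most $6^3+1=217$ pieces, including $q_*$, are not far.

Sort the values of all pieces at $x$ in increasing order. Call a piece \emph{active} if it precedes the first gap larger than $2\delta$, or if there is no such gap. Since $434\delta<1$, no far piece is active, and every active value is within $432\delta$ of the smallest value.

By Lemma~\ref{lem:smin}(i) and induction, the running value of the fold lies in $[\mu-\delta,\mu]$, where $\mu$ is the smallest value processed so far. Hence the first active piece replaces any earlier running value exactly, and later inactive pieces have no effect. The gap persists near $x$. Therefore, near $x$, the function $F$ is the fold of the active pieces alone.

If $x\in[-Z,Z]^3$, a nearest $v\in G$ satisfies $q_v(x)\le P+\frac12(1+\frac{\sqrt3}2)^2<q_*(x)-1$. Thus
\begin{equation}\label{eq:inactive}
q_*\text{ is inactive at every }x\in[-Z,Z]^3 .
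\end{equation}

\emph{Proof of (i).} By Lemma~\ref{lem:lattice}, each $v^+$ is efficiently computable. Let $x\in[-Z,Z]^3$. The points $v\in G$ with $\norm{x-v}_\infty<3$ are connected by lattice paths of bounded length, so we can compute their values $p(v)$ up to one common additive constant. By~\eqref{eq:inactive}, this determines the active pieces. Adding a common constant to them adds that constant to their fold and leaves its derivatives unchanged.

If $x\notin[-Z,Z]^3$, every such $v$ is within three steps of the boundary of $G$, so $p(v)$ itself is computable. In both cases, the derivatives then require a bounded number of rational operations.

\emph{Proof of (ii).} Outside the cube $[-Z-3,Z+3]^3$, all $q_v$ are far and $F=q_*$. Inside it, the active pieces and their first three derivatives are $O(K)$. The $i$th derivatives of $\smin$ are $O(K^{i-1})$ for $i=1,2,3$. By the chain rule, applied to at most $216$ smooth minima, $F$ and $\nabla F$ are $O(K)$, the second derivatives are $O(K^3)$, and the third derivatives are $O(K^5)$. All implied constants are absolute.

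\emph{Proof of (iii).} The hypotheses give $\mathcal LF(x)\ge-3\delta-10^{-4}$. By Lemma~\ref{lem:smin}(ii), some active piece $q$ satisfies $\mathcal Lq(x)\ge\mathcal LF(x)$. Since $q$ is not far, $\tr\nabla^2q(x)\le3+36K$. Therefore
\[
\norm{\nabla q(x)}^2\le\delta(6+36K)+10^{-4}<50^{-2}.
\]
By strong convexity, $x$ is within $1/50$ of the minimizer of $q$. This excludes $q=q_*$ by~\eqref{eq:inactive}. Thus $q=q_v$ for some $v$, and $\norm{x-v^+}\le1/50$. If $v^+\ne v$, then
\[
q_{v^+}(x)\le p(v)-1+\tfrac12\bigl(1+\tfrac1{50}\bigr)^2<q_v(x)-0.4,
\]
which is impossible because $q_v$ is active. Hence $v^+=v$ is a local minimum.
\end{proof}

\subsection{Upper Bounds}

We now consider an arbitrary instance of SOSP in dimension $n$. Put $\Delta=\theta^3/1536$, and let $X$ be the set of points of $\frac{\Delta}{4n}\Z^n$ with norm at most $2$. We encode $X$ by bit strings, reading invalid strings as the origin.

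The next lemma provides a descent step together with a computable bound on the slope of $f$ along it. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
For $x\in X$, one can efficiently compute, without using $\overline f$, either a solution of~\eqref{eq:sosp} or a point $x^+\in X$ together with
\begin{itemize}
\item a $1$-Lipschitz path $\pi\colon[0,3]\to\R^n$ from $x$ to $x^+$ with $\norm{\pi}\le3$, and
\item a function $b\colon[0,3]\to\R$ with $b(0)=0$ and $b(3)\le-\Delta$ such that $f\circ\pi-b$ is nonincreasing.
\end{itemize}
Both $\pi$ and $b$ are polynomials of degree at most three, with rational coefficients, on each of $[0,1]$, $[1,2]$, and $[2,3]$. In particular, $f(x^+)\le f(x)-\Delta$.
\end{lemma}

\begin{proposition}\label{prop:upper}
\textup{SOSP} is in $\SumPLS$, even if $\overline f$ is not supplied. If $\feps/\eps^{3/2}$ is polynomially bounded in the input length, it is in $\PLS$.
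\end{proposition}
\begin{proof}
We begin with the second claim. Let $\cost(x)=\lfloor\overline f(x)/\Delta\rfloor$. Let $\nxt(x)$ be the result of $1+\lceil26\feps/\Delta\rceil$ applications of Lemma~\ref{lem:step}, or $x$ itself if one of them finds a solution. This is a polynomial number of steps. By~\eqref{eq:bounds} and~\eqref{eq:error}, $|f-\overline f|\le13\feps$ on $X$. If no solution is found, $\overline f$ therefore decreases by at least $\Delta$, and the cost decreases.

For the first claim, we use the oracle to integrate the gradient along rays. Put $J=\lceil15/\Delta\rceil$ and $\eta=3/J^3$. For points with $\norm{y-z}\le3/J$, let $\omega(y,z)$ be an integer nearest to
\[
\frac1\eta\,\nabla f\Bigl(\frac{y+z}2\Bigr)^{\!\top}(z-y),
\]
with a fixed rule for ties. By Assumption~\ref{ass:smooth}, the midpoint rule has error at most $\norm{y-z}^3/24\le\eta/2$. Hence
\begin{equation}\label{eq:quadrature}
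\Bigl|\,\omega(y,z)-\frac{f(z)-f(y)}\eta\Bigr|\le1 .
\end{equation}

The rows encode, in lowest terms, rational points $u$ with $\norm u\le3$. We choose a polynomial bit length large enough for all points used below, and let invalid rows be zero. Define
\[
a(u,j)=\omega\Bigl(\frac{j-1}Ju,\frac jJu\Bigr),\qquad\cost^T(x)=T(x,J).
\]
By~\eqref{eq:bounds}, we may take $B=4J^2+1$. If Lemma~\ref{lem:step} finds a solution at $x$, let $\nxt(x)=x$ and let $\out$ return that solution. Otherwise let $\nxt(x)=x^+$. We must find a defect when $T(x^+,J)\ge T(x,J)$.

Write $\pi_l=\pi(3l/J)$ and $b_l=b(3l/J)$ for $0\le l\le J$, and set
\[
E(l)=T(\pi_l,J)-b_l/\eta-(4J+1)\,l .
\]
Then $E(J)-E(0)\ge\Delta J^3/3-(4J+1)J>0$. Bisection finds $l$ with $E(l)>E(l-1)$. Put $u=\pi_{l-1}$ and $v=\pi_l$. Since $f(v)-f(u)\le b_l-b_{l-1}$, inequality~\eqref{eq:quadrature} gives
\[
T(v,J)-T(u,J)>\frac{b_l-b_{l-1}}\eta+4J+1\ge\omega(u,v)+4J .
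\]
Apply Lemma~\ref{lem:bisect} with $e(j)=\omega(\frac jJu,\frac jJv)+4j$. It returns a defect or an index $j$ with
\[
a(v,j)-a(u,j)-\omega\Bigl(\frac jJu,\frac jJv\Bigr)+\omega\Bigl(\frac{j-1}Ju,\frac{j-1}Jv\Bigr)>4 .
\]
The four terms approximate the increments of $f/\eta$ around a closed quadrilateral. These increments sum to zero, and each term has error at most $1$ by~\eqref{eq:quadrature}. The second outcome is therefore impossible, and $\out$ returns the defect.
\end{proof}

\subsection{Complexity Classification}

We can now combine the lower and upper bounds.

\begin{theorem}\label{thm:main}
Fix constants $C\ge0$ and $0<\alpha<3/2$, and let $\ell$ denote the input length.
\begin{itemize}
\item[(i)] \textup{SOSP} restricted to $\feps\le\ell^C\eps^{3/2}$ is $\PLS$-complete.
\item[(ii)] \textup{SOSP} restricted to $\feps\le\eps^{3/2-\alpha}$ is $\SumPLS$-complete. It remains $\SumPLS$-complete if $\overline f$ is not supplied.
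\end{itemize}
Membership holds for arbitrary $n$, and hardness holds for $n=3$.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:upper}.

For hardness in (ii), construct $F$ from an instance of a problem in $\SumPLS$. Put $\rho=L^{-\lceil2/\alpha\rceil}$ and
\[
f(x)=\frac{\rho^3}LF\Bigl(\frac x\rho\Bigr),\qquad
\overline f(x)=\frac{\rho^3}Lq_*\Bigl(\frac x\rho\Bigr),\qquad
\theta=\frac\rho L,\qquad\feps=\rho^3 .
\]
These parameters have polynomially many bits, and Proposition~\ref{prop:smooth}(i) supplies the programs for the derivatives.

By Proposition~\ref{prop:smooth}(ii), $\nabla f$ is $\rho$-Lipschitz, $\nabla^2f$ is $1$-Lipschitz, and $|f(0)|\le1$. For $\norm x\ge1$, we have $\norm{x/\rho}\ge L$ and hence $\nabla f(x)=\theta x$. Thus both assumptions hold. Moreover,
\[
|f-\overline f|\le\feps=L^3\eps^{3/2}\le\eps^{3/2-\alpha},
\]
where the last inequality uses $\eps\le\rho^2\le L^{-4/\alpha}$.

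If $x$ satisfies~\eqref{eq:sosp}, then $\norm{\nabla F(x/\rho)}\le1/L\le1/100$ and $\nabla^2F(x/\rho)\succeq-I$. By Proposition~\ref{prop:smooth}(iii), rounding $x/\rho$ gives a local minimum of $p$. By Lemmas~\ref{lem:incremental} and~\ref{lem:lattice}, this is the hub of a terminal state, and its first coordinate identifies that state. Lemma~\ref{lem:rank} then yields a solution of the original instance.

For hardness in (i), regard an instance of local search as an incremental system with $M=1$ and $w_0=\cost$. Its terminal states are the $s$ with $\cost(\nxt(s))\ge\cost(s)$. Now $p$, and therefore $F$, can be evaluated efficiently. The same construction works with $\overline f=f$ and $\feps=0$.
\end{proof}

The threshold $\eps^{3/2}$ is the order of the decrease guaranteed by one step in Lemma~\ref{lem:step}. As long as polynomially many steps outweigh the error, the observed values certify progress. In the hard instances of (ii), the observed objective is the explicit quadratic $\frac\theta2\norm x^2$ plus a constant. It is uniformly within $\feps$ of $f$ but says nothing about which points encode solutions.

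The tolerance in these instances is exponentially small. This is unavoidable, because iterating Lemma~\ref{lem:step} finds a solution in $O(\eps^{-3/2})$ steps. Theorem~\ref{thm:main} is therefore consistent with the iteration bounds for OFFO methods.

\section{Consequences for Classical Search Problems}\label{sec:consequences}

We next show how much $\SumPLS$ contains. The Ramsey problem asks for a clique or an independent set of size $m$ in a graph on $4^m$ vertices given by a circuit. It has no black-box reduction to $\PPP$~\cite{JLRX}.

\begin{proposition}\label{prop:contains}
$\SumPLS$ contains $\PLS$, $\PPA$, $\PPP$, and the Ramsey problem.
\end{proposition}
\begin{proof}
The claim for $\PLS$ is immediate. For the others, we use a constant cost and let $\out$ run an efficient algorithm that returns a solution or a defect. The algorithm stops as soon as Lemma~\ref{lem:bisect} produces a defect. Write $N(u)=T(u,J)$, and let $\mathbf1[\cdot]$ denote an indicator.

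\emph{$\PPA$.} Let $\varphi$ be an involution of $\{1,\dots,J\}$ with $J$ odd. For $0\le u\le J$, put $a(u,j)=\mathbf1[\,j\le u<\varphi(j)\,]$. Rows $0$ and $J$ vanish, so we may assume $N(0)=N(J)=0$. Bisection on the parity of $N(u)-u$ finds $u$ for which $N(u)-N(u-1)$ is even. If $\varphi(u)=u$, we are done. Otherwise, rows $u$ and $u-1$ differ only at $j=\min(u,\varphi(u))$, and there by $\pm1$. Their totals violate this relation, so Lemma~\ref{lem:bisect} gives a defect.

\emph{$\PPP$.} Let $\varphi\colon\{1,\dots,J\}\to\{1,\dots,J-1\}$, and put $a(u,j)=\mathbf1[\varphi(j)\le u]$ for $0\le u<J$. We may assume $N(0)=0$ and $N(J-1)=J$. Bisection on the sign of $N(u)-u$ finds $u$ with $N(u)-N(u-1)\ge2$. Lemma~\ref{lem:bisect} with $e=0$ gives $j_1$ with $\varphi(j_1)=u$. With $e(j)=\mathbf1[j\ge j_1]$, it gives $j_2\ne j_1$ with $\varphi(j_2)=u$.

\emph{Ramsey.} Let $J=4^m$. A row is the indicator of the set of vertices that differ from, and have prescribed adjacencies to, at most $2m$ listed vertices. Start with the set $X_0$ of all vertices, for which we may assume $N(X_0)=2^{2m}$.

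For $t<2m$, suppose that $N(X_t)\ge2^{2m-t}$. Lemma~\ref{lem:bisect} gives a vertex $v_t\in X_t$. Split $X_t\setminus\{v_t\}$ into the neighbors and the non-neighbors of $v_t$. We may assume that their totals sum to $N(X_t)-1$. Since totals are integers, one part $X_{t+1}$ has $N(X_{t+1})\ge2^{2m-t-1}$.

Each of $v_0,\dots,v_{2m-1}$ is adjacent either to all later ones or to none. At least $m$ of them are of the same kind, and these form a clique or an independent set.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}\label{cor:hard}
For every fixed $0<\alpha<3/2$, \textup{SOSP} with $n=3$ and $\feps\le\eps^{3/2-\alpha}$ is hard for each of $\PLS$, $\PPAD$, $\mathsf{PPADS}$, $\PPA$, and $\PPP$, and the Ramsey problem reduces to it.
\end{corollary}

Integer factoring reduces in randomized polynomial time to a problem in $\PPA$~\cite{Jerabek}, and hence to SOSP. On the other hand, SOSP is not $\mathsf{NP}$-hard unless $\mathsf{NP}=\mathsf{coNP}$. Indeed, it reduces to finding a terminal configuration, which exists for arbitrary circuits and is efficiently checkable. The observation of Megiddo and Papadimitriou~\cite{MP} on total search problems therefore applies.

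Corollary~\ref{cor:hard} also limits the design of noise-tolerant methods. Suppose that a deterministic method for these instances has states of polynomial size and efficient iterations. Suppose also that some efficiently computable merit function decreases strictly from every state at which the method does not return a solution. Then the problem is in $\PLS$, and so $\PPA\cup\PPP\subseteq\PLS$. This inclusion fails relative to an oracle~\cite{BM}, and our reductions use their input circuits only as black boxes. Thus no black-box merit function of this kind can replace the lost function values, whatever auxiliary quantities the method stores.

\section{Conclusion}\label{sec:conclusion}

We classified the computation of second-order stationary points from exact derivatives and inexact function values. Errors of order $\eps^{3/2}$ leave the problem $\PLS$-complete. Errors of order $\eps^{3/2-\alpha}$ make it complete for local search with sums, and therefore hard for all five classical classes of total search problems.

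Our embedding uses the third coordinate to let wires cross, and we do not know whether the problem is $\SumPLS$-complete in two variables. It would also be of interest to obtain hardness for structured objectives, and to identify the propositional proof system that corresponds to $\SumPLS$.

\begin{thebibliography}{99}

\bibitem{BCEIP} Beame, P., Cook, S., Edmonds, J., Impagliazzo, R., Pitassi, T.: The relative complexity of NP search problems. Journal of Computer and System Sciences \textbf{57}(1) (1998)

\bibitem{BB} Beckmann, A., Buss, S.R.: Polynomial local search in the polynomial hierarchy and witnessing in fragments of bounded arithmetic. Journal of Mathematical Logic \textbf{9}(1) (2009)

\bibitem{Bennett} Bennett, C.H.: Logical reversibility of computation. IBM Journal of Research and Development \textbf{17}(6) (1973)

\bibitem{BM} Buresh-Oppenheim, J., Morioka, T.: Relativized NP search problems and propositional proof systems. In: IEEE Conference on Computational Complexity (2004)

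\bibitem{CBS} Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory (2023)

\bibitem{DGP} Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM Journal on Computing \textbf{39}(1) (2009)

\bibitem{FGHS} Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. Journal of the ACM \textbf{70}(1) (2022). arXiv:2011.01929

\bibitem{FK} Feige, U., Kilian, J.: Making games short. In: ACM Symposium on Theory of Computing (1997)

\bibitem{GJT} Gratton, S., Jerad, S., Toint, Ph.L.: Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound. SIAM Journal on Optimization \textbf{33}(3) (2023)

\bibitem{GT} Gratton, S., Toint, Ph.L.: OFFO minimization algorithms for second-order optimality and their complexity. Computational Optimization and Applications \textbf{84}(2) (2023)

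\bibitem{HMT} Hamaguchi, H., Marumo, N., Takeda, A.: Practical regularized quasi-Newton methods with inexact function values. arXiv:2603.10642 (2026)

\bibitem{HZ} Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Conference on Learning Theory (2023). arXiv:2310.09157

\bibitem{JLRX} Jain, S., Li, J., Robere, R., Xun, Z.: On pigeonhole principles and Ramsey in TFNP. In: IEEE Symposium on Foundations of Computer Science (2024)

\bibitem{Jerabek} Je\v{r}\'abek, E.: Integer factoring and modular square roots. Journal of Computer and System Sciences \textbf{82}(2) (2016)

\bibitem{JPY} Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? Journal of Computer and System Sciences \textbf{37}(1) (1988)

\bibitem{K26} Kontogiannis, A., Panageas, I., Pollatos, V.: The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285 (2026)

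\bibitem{K24} Kontogiannis, A., Pollatos, V., Kanellopoulos, S., Mertikopoulos, P., Pagourtzis, A., Panageas, I.: The computational complexity of finding second-order stationary points. In: International Conference on Machine Learning (2024)

\bibitem{MP} Megiddo, N., Papadimitriou, C.H.: On total functions, existence theorems and computational complexity. Theoretical Computer Science \textbf{81}(2) (1991)

\bibitem{NP} Nesterov, Y., Polyak, B.: Cubic regularization of Newton method and its global performance. Mathematical Programming \textbf{108}(1) (2006)

\bibitem{Pap} Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences \textbf{48}(3) (1994)

\bibitem{RW} Royer, C.W., Wright, S.J.: Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. SIAM Journal on Optimization \textbf{28}(2) (2018)

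\bibitem{Thapen} Thapen, N.: How to fit large complexity classes into TFNP. arXiv preprint (2024)

\bibitem{True} The true complexity of gradient descent. Preprint, arXiv:2612.45146

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:smin}}\label{app:smin}

\begin{proof}
Since $h$ is convex and equals $|t|/2$ for $|t|\ge1$, we have $h(t)\ge|t|/2$ and $|h'|\le1/2$. Hence $\smin\le\min$, with equality when $|\phi-\psi|\ge\delta$, and $\smin$ is nondecreasing in each argument. Consequently,
\[
\smin(\phi,\psi)\ge\smin(\min(\phi,\psi-\delta),\psi)=\min(\phi,\psi-\delta).
\]
This proves (i).

For (ii), write $\chi=\smin(\phi,\psi)$, $t=(\phi-\psi)/\delta$, $\beta=\frac12-h'(t)\in[0,1]$, and $D=\norm{\nabla\phi-\nabla\psi}^2$. Then $\nabla\chi=\beta\nabla\phi+(1-\beta)\nabla\psi$, and
\begin{align*}
\delta\tr\nabla^2\chi&=\beta\,\delta\tr\nabla^2\phi+(1-\beta)\,\delta\tr\nabla^2\psi-h''(t)D,\\
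\norm{\nabla\chi}^2&=\beta\norm{\nabla\phi}^2+(1-\beta)\norm{\nabla\psi}^2-\beta(1-\beta)D .
\end{align*}
Because $h''$ is even, nonincreasing on $[0,1]$, and zero beyond $1$,
\[
\beta(1-\beta)\le\min(\beta,1-\beta)=\int_{|t|}^\infty h''(s)\,ds\le h''(t).
\]
Subtracting the two identities gives $\mathcal L\chi\le\beta\mathcal L\phi+(1-\beta)\mathcal L\psi$, which proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. We first find either a solution, or a rational vector $d$ and a rational number $r\le\theta/2$ with $\norm d\le r$ and
\begin{equation}\label{eq:model}
g^\top d+\tfrac12d^\top Hd+\tfrac r6\norm d^2\le-\frac{\theta^3}{768}=-2\Delta .
\end{equation}
Symmetric Gaussian elimination decides whether $H+\frac\theta4I\succeq0$. If not, it produces a rational vector on which this quadratic form is negative.

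\emph{Case 1: $H+\frac\theta4I\not\succeq0$.} Rescale that vector to a rational $d$ with $g^\top d\le0$ and $\theta/8\le\norm d\le r=\theta/4$. The left side of~\eqref{eq:model} is at most
\[
\bigl(-\tfrac18+\tfrac1{24}\bigr)\theta\norm d^2\le-\theta^3/768 .
\]

\emph{Case 2: $H+\frac\theta4I\succeq0$.} Let $d_0=-(H+\frac\theta2I)^{-1}g$. If $\norm{d_0}\le\theta/2$, Assumption~\ref{ass:smooth} gives
\[
\norm{\nabla f(x+d_0)}\le\tfrac\theta2\norm{d_0}+\tfrac12\norm{d_0}^2\le\theta^2,\qquad
\nabla^2f(x+d_0)\succeq-\tfrac34\theta I,
\]
so $x+d_0$ is a solution. Otherwise choose a rational $t\in(0,1)$ such that $d=td_0$ satisfies $\theta/4\le\norm d\le r=\theta/2$. Since $t\ge t^2$, we have $g^\top d\le-d^\top(H+\frac\theta2I)d$. The left side of~\eqref{eq:model} is then at most
\[
\bigl(\tfrac18-\tfrac12+\tfrac1{12}\bigr)\theta\norm d^2\le-\theta^3/768 .
\]

It remains to construct the path. Put $y=x+d$, so that $\norm y\le5/2$. Let $z=y$ if $\norm y\le3/2$, and $z=\frac23y$ otherwise. Then $\norm z\le5/3$. Round $z$ to a point $x^+\in X$ with $\norm{x^+-z}\le\Delta/4$. Let $\pi$ traverse the segments $x\to y\to z\to x^+$, each at constant speed in unit time. Each segment has length at most $1$.

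On $[0,1]$, define
\[
b(t)=t\,g^\top d+\tfrac{t^2}2d^\top Hd+\tfrac{t^3r}6\norm d^2 .
\]
Assumption~\ref{ass:smooth} gives $\frac{d}{dt}f(x+td)\le b'(t)$.

On $[1,2]$, let $b$ be constant. The second segment is a single point or runs radially inward outside the unit ball, so $f$ does not increase along it by Assumption~\ref{ass:outward}.

On $[2,3]$, let $b$ have slope $\Delta$. By~\eqref{eq:bounds}, this bounds the slope of $f\circ\pi$ on the third segment.

Thus $f\circ\pi-b$ is nonincreasing, and $b(3)\le-2\Delta+\Delta=-\Delta$ by~\eqref{eq:model}.
\end{proof}

\end{document}
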